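# Barrier Functions for Online Resource Allocation: A Short Proof of the Logarithmic Correction and Constant Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit online resource allocation with finitely many actions, random rewards, and bounded random consumption of several resources. Chen and Zhang (2026) proved that, under non-degeneracy conditions, the dynamic fluid policy and the optimal online policy both earn the fluid benchmark minus $\Gamma\log n$, up to a bounded error, for an explicit coefficient $\Gamma$. We give a short, self-contained proof of their theorem in full generality. We freeze $\Gamma$ at the initial state and enclose both value functions between two explicit barriers, one with a quartic penalty and one with a quadratic penalty. Each barrier is verified by a one-period calculation and an induction on the horizon. The proof uses no stopping times, no concentration inequalities, and no estimates on the trajectory of the optimal policy.

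*Subject classifications:* Online resource allocation, re-solving, Bellman inequality, barrier function.

## 1 Introduction

In online resource allocation, a decision maker spends fixed inventories on $n$ random opportunities and must respond to each before seeing the next. The Bellman equation describes the optimal policy, but it is rarely solvable when there are many resources. A standard substitute is the *dynamic fluid policy*. In every period, it prices the resources by solving a deterministic relaxation and then takes the feasible action that is most profitable at those prices.

Chen and Zhang (2026) showed that this substitution costs only a constant. Under their non-degeneracy conditions, the values of both policies equal

$$n\,\phi^{\mathrm F}-\Gamma\log n+O(1),$$

where $\phi^{\mathrm F}$ is the fluid value per period. The origin of the logarithm is easy to see. With $h$ periods to go, Taylor's formula shows that random consumption costs about $\Gamma/h$. The difficulty is that $\Gamma$ depends on the inventory per remaining period. This state moves randomly, may leave the region where the assumptions hold, and can be steered by the optimal policy. Most of their proof is devoted to controlling its path.

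In this paper, we prove the same theorem (Theorem 4.1) without following any path. We strengthen the statement until it can be proved by induction. Suppose for the moment that every resource is binding, and let $\boldsymbol\rho_0$ be the initial inventory per period. We show that either value function $V$ satisfies

$$-\kappa h\,\|\boldsymbol\rho-\boldsymbol\rho_0\|^4-C\;\le\; V_h(h\boldsymbol\rho)-\big[h\,\phi^{\mathrm F}(\boldsymbol\rho)-\Gamma(\boldsymbol\rho_0)\log h\big]\;\le\;\kappa h^{\varepsilon}\,\|\boldsymbol\rho-\boldsymbol\rho_0\|^2+C$$

for all $h\ge1$ and all $\boldsymbol\rho$ near $\boldsymbol\rho_0$, where $\kappa$, $C$, and $\varepsilon$ are positive constants. The two penalties vanish at $\boldsymbol\rho=\boldsymbol\rho_0$, which gives the theorem.

Each penalty serves two purposes. Its growth from $h$ to $h+1$ pays for the error of using $\Gamma(\boldsymbol\rho_0)$ in place of $\Gamma(\boldsymbol\rho)$. Its size near the edge of the neighborhood makes the inequality trivial there, so the induction never needs states farther out.

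Section 1.1 discusses earlier work. Sections 2 and 3 give the model and the assumptions, and Section 4 states the theorem. Section 5 contains the proof, apart from a short duality argument in Appendix A. Section 6 concludes.

### 1.1 Related Literature

Re-solving policies are usually measured against a fluid or offline benchmark. Jasin and Kumar (2012) obtain a bounded loss for non-degenerate problems with finitely many types. With continuous valuations, Bray (2025) shows that the loss against the offline optimum has order $\log n$. Two papers anticipate the theorem considered here. Lueker (1998) finds the logarithmic coefficient for the one-dimensional knapsack problem, with an $o(\log n)$ remainder. Wang and Wang (2022) prove that re-solving is within a constant of the optimal online policy in a pricing model.

**Comparison with Chen and Zhang (2026)** The model, the assumptions, and Theorem 4.1 are due to Chen and Zhang, and theirs is the only earlier proof we know in this generality. Our preliminary lemmas condense ideas from their paper, and we prove them in full. Lemma 3.1 collects their duality facts. Lemma 5.1 uses the margin condition much as their Lemmas A.3 and C.1 do. Lemma 5.2 corresponds to their Lemmas A.2–A.4.

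The simplification lies in the passage from one period to $n$ periods, which occupies their Appendices B and C. For the dynamic fluid policy, they stop a martingale, bound its second moment, and control its exit time by the Azuma–Hoeffding inequality. For the optimal policy, they introduce a second stopping time and split the trajectory into a martingale and a deviation term. They bound the latter by a fractional power of the cumulative score loss, and then absorb that power into a linear term. Propositions 5.3 and 5.4 replace all of these steps.

**Comparison Arguments for Bellman Equations** Bounding a value function by approximate solutions of its optimality equation is a classical technique. Its closest use to ours is by Seksenbayev (2018) and Gnedin and Seksenbayev (2019). They apply test functions to a one-dimensional equation for online increasing subsequences and obtain a logarithmic correction with a bounded remainder. For the discrete-time version of that problem, Arlotto et al. (2018) bound the largest residual by induction on the horizon.

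In resource allocation, Vera et al. (2021) derive regret upper bounds from Bellman inequalities, and Zhang (2026) derives regret lower bounds from Bellman certificates. For assortment problems, Li et al. (2026) construct a smoothed benchmark within a constant of both the optimal policy and a re-solving policy.

Our penalties also have precedents. Localizing a comparison by adding a power of the distance to a point is familiar from viscosity solutions (Crandall et al. 1992). The quartic penalty is a Lyapunov counterpart of the fourth-moment exit-time bound of Wang and Wang (2022). Our contribution is the particular pair of barriers and the observation that they also absorb the state dependence of $\Gamma$.

### 1.2 Notation and Terminology

We write $[m]=\{1,\dots,m\}$ and $\mathsf H_k=\sum_{j=1}^k 1/j$, with $\mathsf H_0=0$. Inequalities and minima of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For $\mathsf B\subseteq[m]$, a subscript $\mathsf B$ on a vector or a set denotes its projection onto those coordinates.

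## 2 Problem Formulation and the Dynamic Fluid Policy

This section recalls the model of Chen and Zhang (2026), largely in their notation.

### 2.1 The Online Resource Allocation Problem

There are $m$ resources and a finite ordered action set $\mathcal A$. Each period brings an independent copy of a random opportunity $\boldsymbol\theta=(R_a,\mathbf B_a)_{a\in\mathcal A}$, whose law is known. After seeing it, the decision maker picks an action $a$, earns $R_a\in\mathbb R$, and uses $\mathbf B_a\in\mathbb R^m_+$. At inventory $\mathbf c$, the action is feasible if $\mathbf B_a\le\mathbf c$. Action $0$ is rejection, with $R_0=0$ and $\mathbf B_0=\mathbf 0$.

**Assumption 2.1.** For some positive constants $\bar r$ and $\bar b$, we have $\mathbb E[\max_a (R_a)^+]\le\bar r$, and almost surely $\mathbf B_a\in[0,\bar b]^m$ for all $a$.

The optimal online value with $h$ periods remaining satisfies $V_0^{\mathrm{OPT}}=0$ and

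$$V_{h+1}^{\mathrm{OPT}}(\mathbf c)=\mathbb E\Big[\max_{a:\,\mathbf B_a\le \mathbf c}\big\{R_a+V_h^{\mathrm{OPT}}(\mathbf c-\mathbf B_a)\big\}\Big].\tag{1}$$

### 2.2 Fluid Relaxation and Dual Price

For $\boldsymbol\rho\in\mathbb R^m_+$, the fluid value $\phi^{\mathrm F}(\boldsymbol\rho)$ is the supremum of $\mathbb E[R_a]$ over randomized, opportunity-dependent actions $a$ with $\mathbb E[\mathbf B_a]\le\boldsymbol\rho$. The function $\phi^{\mathrm F}$ is concave and takes values in $[0,\bar r]$.

We use the Lagrange duality theorem: a convex program with finite value and a strictly feasible point has no duality gap, and its dual optimum is attained (Luenberger 1997, Section 8.6, Theorem 1). Rejection is strictly feasible when $\boldsymbol\rho>\mathbf 0$, so in that case

$$\phi^{\mathrm F}(\boldsymbol\rho)=\min_{\mathbf p\ge\mathbf 0}G_{\boldsymbol\rho}(\mathbf p),\qquad G_{\boldsymbol\rho}(\mathbf p)\triangleq\mathbf p^{\mathrm T}\boldsymbol\rho+\mathbb E\Big[\max_{a\in\mathcal A}\{R_a-\mathbf p^{\mathrm T}\mathbf B_a\}\Big].\tag{2}$$

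Let $\boldsymbol\lambda^*(\boldsymbol\rho)$ be a measurably chosen minimizer. When some resource is depleted, any measurable choice of nonnegative prices will do for our purposes.

### 2.3 The Dynamic Fluid Policy

With inventory $\mathbf c$ and $h$ periods remaining, the dynamic fluid policy maximizes $R_a-\boldsymbol\lambda^*(\mathbf c/h)^{\mathrm T}\mathbf B_a$ over the feasible actions. Ties go to the smallest index. Denote its value by $V_h^{\mathrm F}(\mathbf c)$. Since rejection is always available and prices are nonnegative, the policy never collects a negative reward. Hence

$$0\le V_h^{\mathrm F}(\mathbf c)\le V_h^{\mathrm{OPT}}(\mathbf c).\tag{3}$$

## 3 The Non-Degeneracy Conditions

The conditions concern an open set $\mathcal U\subseteq(0,\infty)^m$ and a nonempty set $\mathsf B\subseteq[m]$ of binding resources. The remaining resources, $\mathsf S=[m]\setminus\mathsf B$, are called slack.

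**Assumption 3.1 (Local Smoothness).** On $\mathcal U$ we have $\phi^{\mathrm F}(\boldsymbol\rho)=\phi(\boldsymbol\rho_{\mathsf B})$, where $\phi$ is twice continuously differentiable on $\mathcal U_{\mathsf B}$. For some $\alpha\in(0,1]$, the Hessian $\nabla^2\phi$ is $\alpha$-Hölder on each compact subset of $\mathcal U_{\mathsf B}$.

For $\mathbf x\in\mathcal U_{\mathsf B}$, define the price and the scores

$$\boldsymbol\lambda(\mathbf x)\triangleq\nabla\phi(\mathbf x),\qquad S_a(\mathbf x)\triangleq R_a-\boldsymbol\lambda(\mathbf x)^{\mathrm T}\mathbf B_{a,\mathsf B}.$$

The *static action* $a(\mathbf x)$ is the smallest-index maximizer of $S_a(\mathbf x)$ over all of $\mathcal A$. Write $\mathbf Y(\mathbf x)\triangleq\mathbf B_{a(\mathbf x),\mathsf B}$ for its binding consumption and $\boldsymbol\mu(\mathbf x)\triangleq\mathbb E[\mathbf B_{a(\mathbf x)}]$ for its mean consumption of all resources.

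**Assumption 3.2 (Fixed Binding Set).** For each $\boldsymbol\rho\in\mathcal U$, we have $\mu_j(\boldsymbol\rho_{\mathsf B})=\rho_j$ for $j\in\mathsf B$ and $\mu_j(\boldsymbol\rho_{\mathsf B})<\rho_j$ for $j\in\mathsf S$.

**Assumption 3.3 (Consumption-Weighted Margin).** Let $D_a(\mathbf x)\triangleq\|\mathbf B_{a,\mathsf B}-\mathbf Y(\mathbf x)\|_1$. Each compact subset of $\mathcal U_{\mathsf B}$ admits positive constants $\beta$, $t_\star$, and $C_\star$ such that, for all $\mathbf x$ in that subset and $0\le t\le t_\star$,

$$\mathbb E\Big[\max_{a\in\mathcal A}\,D_a(\mathbf x)\,\mathbb 1\big\{S_{a(\mathbf x)}(\mathbf x)-S_a(\mathbf x)\le t\,D_a(\mathbf x)\big\}\Big]\le C_\star t^{\beta}.\tag{4}$$

These are the conditions of Chen and Zhang (2026), except that they also assume $\mu_j$ is continuous for $j\in\mathsf S$. We do not need that requirement.

The next lemma records the consequences of duality that we use. Its proof is in Appendix A.

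**Lemma 3.1.** *Let $\tilde{\boldsymbol\rho}\in\mathcal U$ and $\boldsymbol\rho\ge\mathbf 0$ satisfy $\tilde{\boldsymbol\rho}_{\mathsf B}=\boldsymbol\rho_{\mathsf B}=\mathbf x$. Then:*

1. *If $\boldsymbol\rho\ge\tilde{\boldsymbol\rho}$, the only minimizer in (2) is $(\boldsymbol\lambda(\mathbf x),\mathbf 0_{\mathsf S})$.*
2. *$\mathbb E[R_{a(\mathbf x)}]=\phi(\mathbf x)$.*
3. *$V_h^{\mathrm{OPT}}(h\boldsymbol\rho)\le h\,\phi(\mathbf x)$ for every $h\ge1$.*

## 4 The Main Result

For $\mathbf x\in\mathcal U_{\mathsf B}$, the coefficient of the logarithmic correction is

$$\Gamma(\mathbf x)\triangleq-\tfrac12\,\mathbb E\Big[(\mathbf Y(\mathbf x)-\mathbf x)^{\mathrm T}\,\nabla^2\phi(\mathbf x)\,(\mathbf Y(\mathbf x)-\mathbf x)\Big].\tag{5}$$

It is nonnegative because $\phi^{\mathrm F}$ is concave.

**Theorem 4.1 (Chen and Zhang 2026).** *Let Assumptions 2.1 and 3.1–3.3 hold, and let $\mathcal K\subset\mathcal U$ be compact. There is a constant $C_{\mathcal K}$, determined by $\mathcal K$ and the model primitives, such that for all $n\ge1$, all $\mathbf c$ with $\mathbf c/n\in\mathcal K$, and both $V=V^{\mathrm F}$ and $V=V^{\mathrm{OPT}}$,*

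$$\big|V_n(\mathbf c)-n\,\phi^{\mathrm F}(\mathbf c/n)+\Gamma(\mathbf c_{\mathsf B}/n)\log n\big|\le C_{\mathcal K}.$$

*In particular, $0\le V_n^{\mathrm{OPT}}(\mathbf c)-V_n^{\mathrm F}(\mathbf c)\le 2C_{\mathcal K}$.*

The theorem allows slack resources, a singular Hessian, unbounded rewards, and arbitrarily small exponents $\alpha$ and $\beta$. For its applications to the multisecretary, knapsack, and online linear programming problems, see Section 5 of Chen and Zhang (2026).

## 5 Proof of Theorem 4.1

We establish two one-period estimates in Section 5.1. We then bound $V^{\mathrm F}$ from below in Section 5.2 and $V^{\mathrm{OPT}}$ from above in Section 5.3. By (3), these two bounds suffice.

Choose $\delta\in(0,1]$ so that the compact set $\mathcal K'\triangleq\{\boldsymbol\rho:\operatorname{dist}(\boldsymbol\rho,\mathcal K)\le2\delta\}$ lies in $\mathcal U$. Let $\beta$ be the exponent in Assumption 3.3 for $\mathcal K'_{\mathsf B}$, and set

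$$\gamma\triangleq\min\{\alpha,\beta\},\qquad \varepsilon\triangleq\gamma/3,\qquad b_0\triangleq\sqrt m\,\bar b,\qquad h_0\triangleq\lceil b_0/\delta\rceil.$$

Fix $\boldsymbol\rho_0\in\mathcal K$, and write $\mathbf x_0=(\boldsymbol\rho_0)_{\mathsf B}$ and $\Gamma_0=\Gamma(\mathbf x_0)$. All constants below depend only on $\mathcal K$ and the primitives. In particular, they do not depend on $\boldsymbol\rho_0$ or the horizon. The value of $C$ may change from line to line.

The closed ball of radius $2\delta$ about $\mathbf x_0$ lies in $\mathcal K'_{\mathsf B}$. On this ball, $\nabla^2\phi$ is therefore bounded and $\gamma$-Hölder, and $\boldsymbol\lambda$ is Lipschitz, all with constant $C$. Also $0\le\Gamma_0\le C$.

### 5.1 One-Period Estimates and the Frozen Reference

Our reference function is the corrected fluid value with its coefficient frozen at $\mathbf x_0$:

$$W_h(\mathbf x)\triangleq h\,\phi(\mathbf x)-\Gamma_0\,\mathsf H_{h-1}.$$

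Suppose that $h+1$ periods remain and the binding inventory is $(h+1)\mathbf x$. After a consumption $\mathbf b$ in the box $\mathcal Q\triangleq[0,\bar b]^{\mathsf B}$, the binding inventory per period becomes

$$T_h(\mathbf x,\mathbf b)\triangleq\mathbf x+\frac{\mathbf x-\mathbf b}{h}.$$

If $\|\mathbf x-\mathbf x_0\|\le\delta$ and $h\ge h_0$, then $\mathbf x=\mathbb E[\mathbf Y(\mathbf x)]\in\mathcal Q$, and hence

$$\|T_h(\mathbf x,\mathbf b)-\mathbf x\|\le b_0/h\le\delta,\qquad\|T_h(\mathbf x,\mathbf b)-\mathbf x_0\|\le2\delta.\tag{6}$$

The first estimate says that the static action remains nearly optimal when the scores are perturbed by a slowly varying function of consumption. It is our only use of Assumption 3.3.

**Lemma 5.1 (Perturbed Scores).** *Let $\mathbf x\in\mathcal K'_{\mathsf B}$, let $g:\mathcal Q\to\mathbb R$ be $t$-Lipschitz, and let $\hat a$ be the smallest-index maximizer of $S_a(\mathbf x)+g(\mathbf B_{a,\mathsf B})$ over $\mathcal A$. Then $\mathbb E[D_{\hat a}(\mathbf x)]\le Ct^\gamma$, and*

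$$\mathbb E\Big[\max_{a\in\mathcal A}\{S_a(\mathbf x)+g(\mathbf B_{a,\mathsf B})\}\Big]\le\mathbb E\big[S_{a(\mathbf x)}(\mathbf x)+g(\mathbf Y(\mathbf x))\big]+Ct^{1+\gamma}.$$

*Proof.* The definitions of $a(\mathbf x)$ and $\hat a$ give

$$0\le S_{a(\mathbf x)}(\mathbf x)-S_{\hat a}(\mathbf x)\le g(\mathbf B_{\hat a,\mathsf B})-g(\mathbf Y(\mathbf x))\le t\,D_{\hat a}(\mathbf x).$$

Thus the indicator in (4) equals one at $\hat a$, which proves the first claim for $t\le\min\{t_\star,1\}$. For larger $t$, it follows from $D_{\hat a}(\mathbf x)\le m\bar b$. The same display shows that switching from $a(\mathbf x)$ to $\hat a$ raises the perturbed score by at most $tD_{\hat a}(\mathbf x)$. Taking expectations proves the second claim. $\square$

The second estimate says that $W_h$ nearly satisfies the value recursion under the static action.

**Lemma 5.2 (One-Period Residual).** *There is a constant $C_1$ with the following property. If $h\ge h_0$, $u\triangleq\|\mathbf x-\mathbf x_0\|\le\delta$, and $\mathbf x'\triangleq T_h(\mathbf x,\mathbf Y(\mathbf x))$, then*

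$$\Big|\mathbb E\big[R_{a(\mathbf x)}+W_h(\mathbf x')\big]-W_{h+1}(\mathbf x)\Big|\le C_1\Big(\frac{u^\gamma}{h}+h^{-1-\gamma}\Big).$$

*Proof.* The increment $\mathbf x'-\mathbf x=(\mathbf x-\mathbf Y(\mathbf x))/h$ has mean zero. By (6), Taylor's formula with a $\gamma$-Hölder Hessian gives

$$h\,\mathbb E[\phi(\mathbf x')]=h\,\phi(\mathbf x)-\Gamma(\mathbf x)/h+O(h^{-1-\gamma}).$$

Since $\mathbb E[R_{a(\mathbf x)}]=\phi(\mathbf x)$ by Lemma 3.1, the residual equals $(\Gamma_0-\Gamma(\mathbf x))/h+O(h^{-1-\gamma})$.

Now apply Lemma 5.1 to $g(\mathbf b)=(\boldsymbol\lambda(\mathbf x)-\boldsymbol\lambda(\mathbf x_0))^{\mathrm T}\mathbf b$. This function is $Cu$-Lipschitz, and $\hat a=a(\mathbf x_0)$. Therefore $\mathbb E\|\mathbf Y(\mathbf x_0)-\mathbf Y(\mathbf x)\|\le Cu^\gamma$. Consequently, when $\mathbf x$ is replaced by $\mathbf x_0$, each of the three bounded factors in (5) changes by at most $Cu^\gamma$ in expected norm. Hence $|\Gamma_0-\Gamma(\mathbf x)|\le Cu^\gamma$. $\square$

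The term $u^\gamma/h$ is not summable in $h$. We will charge it to the penalties through the inequality

$$u^\gamma\le Mu^k+M^{-\gamma/k}\qquad(0\le u\le1,\ \ M,k>0).\tag{7}$$

To verify (7), note that either $Mu^k\ge1\ge u^\gamma$ or $u<M^{-1/k}$. Both penalties will carry the weight

$$\kappa\triangleq\max\{2C_1/\varepsilon,\ \bar r/\delta^4\}.$$

### 5.2 A Lower Barrier for the Dynamic Fluid Policy

At the edge of the neighborhood we will use only $V^{\mathrm F}\ge0$, so the penalty must have order $h$ there. It should not charge for a surplus of slack resources. We therefore measure distance from the set $\mathcal Z\triangleq\{\boldsymbol\rho\ge\boldsymbol\rho_0:\boldsymbol\rho_{\mathsf B}=\mathbf x_0\}$ and define

$$d(\boldsymbol\rho)\triangleq\operatorname{dist}(\boldsymbol\rho,\mathcal Z),\qquad \underline W_h(\boldsymbol\rho)\triangleq W_h(\boldsymbol\rho_{\mathsf B})-\kappa h\,d(\boldsymbol\rho)^4.$$

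**Proposition 5.3 (Lower Barrier).** *If $h\ge1$ and $d(\boldsymbol\rho)\le2\delta$, then $V_h^{\mathrm F}(h\boldsymbol\rho)\ge\underline W_h(\boldsymbol\rho)-C$.*

*Proof.* Write $\mathbf x=\boldsymbol\rho_{\mathsf B}$ and $d=d(\boldsymbol\rho)$. The point of $\mathcal Z$ nearest to $\boldsymbol\rho$ is $\boldsymbol\rho-\mathbf z$, where

$$\mathbf z\triangleq\big(\mathbf x-\mathbf x_0,\ \min\{(\boldsymbol\rho-\boldsymbol\rho_0)_{\mathsf S},\mathbf 0\}\big).$$

Thus $\|\mathbf x-\mathbf x_0\|\le\|\mathbf z\|=d$. The point $\tilde{\boldsymbol\rho}\triangleq\boldsymbol\rho_0+\mathbf z$ lies in $\mathcal K'\subset\mathcal U$ and satisfies $\tilde{\boldsymbol\rho}\le\boldsymbol\rho$ and $\tilde{\boldsymbol\rho}_{\mathsf B}=\mathbf x$.

In Steps 1 and 2, suppose that $d\le\delta$ and $h\ge h_0$, and that $h+1$ periods remain with inventory $(h+1)\boldsymbol\rho$.

**Step 1. The Action and the Next State.** Every coordinate of $\boldsymbol\rho_0$ exceeds $2\delta$, because $\mathcal K'\subset(0,\infty)^m$. So every coordinate of $\boldsymbol\rho$ exceeds $\delta$, each inventory exceeds $\bar b$, and all actions are feasible. By part 1 of Lemma 3.1, the policy takes the action $a(\mathbf x)$. The next inventory per period is

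$$\boldsymbol\rho'=\boldsymbol\rho+\frac{\boldsymbol\rho-\boldsymbol\mu(\mathbf x)}{h}+\mathbf v,\qquad\mathbf v\triangleq\frac{\boldsymbol\mu(\mathbf x)-\mathbf B_{a(\mathbf x)}}{h},$$

where $\mathbb E[\mathbf v]=\mathbf 0$ and $\|\mathbf v\|\le b_0/h\le\delta$. By Assumption 3.2 at $\tilde{\boldsymbol\rho}$, the vector $\boldsymbol\rho-\boldsymbol\mu(\mathbf x)$ is nonnegative and vanishes on $\mathsf B$. Therefore $\boldsymbol\rho'-(\mathbf z+\mathbf v)\in\mathcal Z$, and

$$d(\boldsymbol\rho')\le\|\mathbf z+\mathbf v\|\le2\delta.$$

**Step 2. The One-Period Inequality.** Squaring $\|\mathbf z\|^2+2\mathbf z^{\mathrm T}\mathbf v+\|\mathbf v\|^2$ gives

$$\|\mathbf z+\mathbf v\|^4\le d^4+4d^2\,\mathbf z^{\mathrm T}\mathbf v+10d^2\|\mathbf v\|^2+2\|\mathbf v\|^4.$$

The linear term has mean zero, and $10b_0^2d^2/h\le d^4/2+50b_0^4/h^2$. Hence

$$h\,\mathbb E[d(\boldsymbol\rho')^4]\le(h+\tfrac12)\,d^4+52\,b_0^4\,h^{-2}.$$

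Combining this bound with Lemma 5.2, we obtain

$$\mathbb E\big[R_{a(\mathbf x)}+\underline W_h(\boldsymbol\rho')\big]-\underline W_{h+1}(\boldsymbol\rho)\ \ge\ \frac\kappa2\,d^4-C_1\frac{d^\gamma}{h}-Ch^{-1-\gamma}\ \ge\ -Ch^{-1-\gamma/4}.\tag{8}$$

The last step uses $\kappa/2\ge C_1$ and (7) with $M=h$ and $k=4$.

**Step 3. Induction.** Let $e_h$ be the supremum of $\big(\underline W_h(\boldsymbol\rho)-V_h^{\mathrm F}(h\boldsymbol\rho)\big)^+$ over $d(\boldsymbol\rho)\le2\delta$. Since $V^{\mathrm F}\ge0$, $\Gamma_0\ge0$, and $\phi\le\bar r$, every $h\ge1$ satisfies

$$\underline W_h(\boldsymbol\rho)-V_h^{\mathrm F}(h\boldsymbol\rho)\le h\,(\bar r-\kappa d^4).$$

Thus $e_h\le h\bar r$, and states with $d>\delta$ contribute nothing to the supremum. For $d\le\delta$ and $h\ge h_0$, Step 1 and (8) give

$$V_{h+1}^{\mathrm F}\big((h+1)\boldsymbol\rho\big)=\mathbb E\big[R_{a(\mathbf x)}+V_h^{\mathrm F}(h\boldsymbol\rho')\big]\ge\underline W_{h+1}(\boldsymbol\rho)-e_h-Ch^{-1-\gamma/4}.$$

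So $e_{h+1}\le e_h+Ch^{-1-\gamma/4}$ for $h\ge h_0$. These increments are summable, and therefore $\sup_h e_h\le C$. $\square$

### 5.3 An Upper Barrier for the Optimal Online Policy

For the upper bound, part 3 of Lemma 3.1 is already accurate to order $\log h$, so a much smaller penalty is enough. This matters because the maximizing action responds to the slope of the penalty. Define

$$\overline W_h(\mathbf x)\triangleq W_h(\mathbf x)+\kappa h^\varepsilon\,\|\mathbf x-\mathbf x_0\|^2.$$

**Proposition 5.4 (Upper Barrier).** *If $h\ge1$, $\boldsymbol\rho\ge\mathbf 0$, and $\|\boldsymbol\rho_{\mathsf B}-\mathbf x_0\|\le2\delta$, then $V_h^{\mathrm{OPT}}(h\boldsymbol\rho)\le\overline W_h(\boldsymbol\rho_{\mathsf B})+C$.*

*Proof.* Write $\mathbf x=\boldsymbol\rho_{\mathsf B}$ and $u=\|\mathbf x-\mathbf x_0\|$. In Steps 1 and 2, suppose that $u\le\delta$ and $h\ge h_0$, and let $\mathbf x'=T_h(\mathbf x,\mathbf Y(\mathbf x))$.

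**Step 1. Removing the Maximum.** For $\mathbf b\in\mathcal Q$, let $g(\mathbf b)\triangleq\overline W_h(T_h(\mathbf x,\mathbf b))+\boldsymbol\lambda(\mathbf x)^{\mathrm T}\mathbf b$. With $\mathbf y=T_h(\mathbf x,\mathbf b)$,

$$\nabla g(\mathbf b)=\boldsymbol\lambda(\mathbf x)-\boldsymbol\lambda(\mathbf y)-2\kappa h^{\varepsilon-1}(\mathbf y-\mathbf x_0).$$

By (6), $g$ is $Ch^{\varepsilon-1}$-Lipschitz on $\mathcal Q$. Moreover, $(1-\varepsilon)(1+\gamma)\ge1+\varepsilon$, because $\varepsilon=\gamma/3$ and $\gamma\le1$. Lemma 5.1 therefore yields

$$\mathbb E\Big[\max_{a\in\mathcal A}\big\{R_a+\overline W_h(T_h(\mathbf x,\mathbf B_{a,\mathsf B}))\big\}\Big]\le\mathbb E\big[R_{a(\mathbf x)}+\overline W_h(\mathbf x')\big]+Ch^{-1-\varepsilon}.\tag{9}$$

**Step 2. The One-Period Inequality.** Since $\mathbb E[\mathbf x']=\mathbf x$, we have $\mathbb E\|\mathbf x'-\mathbf x_0\|^2\le u^2+b_0^2h^{-2}$. The mean value theorem gives $(h+1)^\varepsilon-h^\varepsilon\ge\frac\varepsilon2h^{\varepsilon-1}$. Together with Lemma 5.2, these bounds show that

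$$\begin{aligned}\mathbb E\big[R_{a(\mathbf x)}+\overline W_h(\mathbf x')\big]-\overline W_{h+1}(\mathbf x)&\le C_1\frac{u^\gamma}{h}-\frac{\kappa\varepsilon}{2}\,h^{\varepsilon-1}u^2+C\big(h^{-1-\gamma}+h^{\varepsilon-2}\big)\\&\le Ch^{-1-\varepsilon\gamma/2}.\end{aligned}\tag{10}$$

The last step uses $\kappa\varepsilon/2\ge C_1$ and (7) with $M=h^\varepsilon$ and $k=2$.

**Step 3. Induction.** For all $h\ge1$ and $u\le2\delta$, part 3 of Lemma 3.1 gives

$$V_h^{\mathrm{OPT}}(h\boldsymbol\rho)-\overline W_h(\mathbf x)\le\Gamma_0\,\mathsf H_{h-1}-\kappa h^\varepsilon u^2.$$

Because $h^\varepsilon$ outgrows $\mathsf H_{h-1}$, the right side is at most a constant $C_2$ whenever $u>\delta$ or $h\le h_0$.

Let $e_h$ now be the supremum of $\big(V_h^{\mathrm{OPT}}(h\boldsymbol\rho)-\overline W_h(\mathbf x)-C_2\big)^+$ over $\boldsymbol\rho\ge\mathbf 0$ with $u\le2\delta$. Then $e_h=0$ for $h\le h_0$, and states with $u>\delta$ contribute nothing to the supremum.

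Suppose that $u\le\delta$ and $h\ge h_0$. By (6), every feasible action leads to a state covered by $e_h$. Insert the resulting bound into (1), extend the maximum to all actions, and apply (9) and (10):

$$\begin{aligned}V_{h+1}^{\mathrm{OPT}}\big((h+1)\boldsymbol\rho\big)&\le\mathbb E\Big[\max_{a\in\mathcal A}\big\{R_a+\overline W_h(T_h(\mathbf x,\mathbf B_{a,\mathsf B}))\big\}\Big]+C_2+e_h\\&\le\overline W_{h+1}(\mathbf x)+C_2+e_h+Ch^{-1-\varepsilon\gamma/2}.\end{aligned}$$

So $e_{h+1}\le e_h+Ch^{-1-\varepsilon\gamma/2}$ for $h\ge h_0$, and again $\sup_h e_h\le C$. $\square$

### 5.4 Completion of the Proof

Given $n\ge1$ and $\mathbf c/n\in\mathcal K$, take $\boldsymbol\rho_0=\mathbf c/n$. Apply Propositions 5.3 and 5.4 with $h=n$ and $\boldsymbol\rho=\boldsymbol\rho_0$. Both penalties vanish, so (3) gives

$$W_n(\mathbf x_0)-C\le V_n^{\mathrm F}(\mathbf c)\le V_n^{\mathrm{OPT}}(\mathbf c)\le W_n(\mathbf x_0)+C,$$

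where $C$ does not depend on $n$ or $\mathbf c$. Finally, $W_n(\mathbf x_0)=n\,\phi^{\mathrm F}(\mathbf c/n)-\Gamma(\mathbf c_{\mathsf B}/n)\,\mathsf H_{n-1}$. Since $|\mathsf H_{n-1}-\log n|\le1$ and $\Gamma$ is bounded on $\mathcal K_{\mathsf B}$, Theorem 4.1 follows. $\square$

## 6 Conclusion

We have derived the expansion and the constant optimality gap of Chen and Zhang (2026) from two one-period inequalities. Once the logarithmic coefficient is frozen at the initial state, a quartic penalty gives a lower barrier for the dynamic fluid policy, and a slowly growing quadratic penalty gives an upper barrier for the optimal policy. These penalties account both for the variation of the coefficient and for exits from the non-degenerate region, so neither policy's trajectory has to be analyzed.

## A Proof of Lemma 3.1

*Proof of Part 1.* Let $\mathbf p$ minimize $G_{\tilde{\boldsymbol\rho}}$. By (2), the affine function $\boldsymbol\sigma\mapsto G_{\boldsymbol\sigma}(\mathbf p)$ lies above $\phi^{\mathrm F}$ on $\mathcal U$ and touches it at $\tilde{\boldsymbol\rho}$. The two gradients agree there, so $\mathbf p$ equals $\mathbf p^*\triangleq(\boldsymbol\lambda(\mathbf x),\mathbf 0_{\mathsf S})$. Thus $\mathbf p^*$ is the unique minimizer of $G_{\tilde{\boldsymbol\rho}}$, and in particular $\boldsymbol\lambda(\mathbf x)\ge\mathbf 0$.

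If $\boldsymbol\rho\ge\tilde{\boldsymbol\rho}$, then $G_{\boldsymbol\rho}\ge G_{\tilde{\boldsymbol\rho}}$ on $\mathbb R^m_+$, with equality at $\mathbf p^*$. Hence $\mathbf p^*$ is also the unique minimizer of $G_{\boldsymbol\rho}$.

*Proof of Part 2.* Assumption 3.2 gives $\mathbb E[\mathbf Y(\mathbf x)]=\mathbf x$. Therefore

$$\phi(\mathbf x)=G_{\tilde{\boldsymbol\rho}}(\mathbf p^*)=\boldsymbol\lambda(\mathbf x)^{\mathrm T}\mathbf x+\mathbb E\big[\max_{a}S_a(\mathbf x)\big]=\mathbb E[R_{a(\mathbf x)}].\tag{11}$$

*Proof of Part 3.* In each period, the chosen action $a$ satisfies $R_a\le\boldsymbol\lambda(\mathbf x)^{\mathrm T}\mathbf B_{a,\mathsf B}+\max_{a'}S_{a'}(\mathbf x)$. A feasible policy consumes at most $h\mathbf x$ of the binding resources, and $\boldsymbol\lambda(\mathbf x)\ge\mathbf 0$. Summing over the $h$ periods and taking expectations bounds its value by $h\,\boldsymbol\lambda(\mathbf x)^{\mathrm T}\mathbf x+h\,\mathbb E[\max_aS_a(\mathbf x)]$. By (11), this equals $h\,\phi(\mathbf x)$. $\square$
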